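\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\g{\mathfrak{g}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Cov}{Cov}

\title{Bi-equivariant extrinsic regression on Lie group-valued data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Extrinsic regression embeds the responses in a vector space, averages them there, and maps the average back. When the responses are transformations, the fit should not depend on the coordinate frames, so it should commute with left and right multiplication. We determine the connected Lie groups on which an extrinsic estimator can do this. They are exactly the closed matrix groups whose adjoint Lie algebra is algebraic. No invariant metric of any signature is needed. On every real algebraic group we construct such an estimator that also commutes with inversion, needs no concentration along the unipotent radical, and matches the intrinsic group mean to any prescribed order. When the adjoint algebra is not algebraic, no differentiable estimator based on finitely many averages is equivariant. For translations and anisotropic dilations of the plane with exponent $\gamma\in(0,1)$, the least embedding dimension is $2(p+q)$ if $\gamma=p/q$ in lowest terms, and no dimension suffices if $\gamma$ is irrational.

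\textbf{Keywords}: Algebraic group; Bi-invariant mean; Equivariant embedding; Local regression; Rigid motion; Symmetric space.
\end{abstract}

\maketitle

\section{Introduction}

Many data sets record transformations. The pose of one bone relative to another is a \emph{rigid motion}, and the registration of two images is a \emph{similarity}, an \emph{affine map} or a \emph{homography}. Such an observation is a point $y$ of a Lie group $G$. It can be written down only after one has chosen a coordinate frame in the source and another in the target, and changing these frames replaces $y$ by $ayb$ for some $a,b\in G$. A regression estimate ought to change in the same way. We call an estimator with this property \emph{bi-equivariant}.

Distances are of little help in meeting this requirement. A connected group has a bi-invariant Riemannian metric only if it is the product of a compact group and a vector group \citep{milnor}, and many common groups have no bi-invariant pseudo-metric either \citep{miolane}. \cite{pennec} therefore use the \emph{exponential barycenter}, the solution $g$ of $\sum_i w_i\log(g^{-1}y_i)=0$. It exists for sufficiently concentrated data and is bi-equivariant on every Lie group. This intrinsic approach has led to two-sample statistics \citep{hanik22} and to geodesic regression \citep{schade,hanik26}; \cite{khan} review the various means. In general the estimates are computed by iterations that take a logarithm of every observation at every step.

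Extrinsic methods avoid that cost. Building on the extrinsic mean \citep{bp}, \cite{lin} smooth the responses after an equivariant embedding and return the nearest point of the embedded manifold. The data then enter only through finitely many weighted averages. Their definition of an equivariant embedding allows any representation in $GL(D,\R)$, but all their examples use orthogonal representations of compact groups. For other groups an equivariant embedding does not make the estimator equivariant, because the projection need not commute with the group. Equivariant ways back are known in special cases: dual quaternion blending for spatial rigid motions \citep{kavan}, the generalized polar decomposition for classical groups \citep{higham}, and polynomial formulas for free nilpotent groups \citep{clausel}. We ask \emph{on which Lie groups the whole extrinsic procedure can be made bi-equivariant}. We know of no earlier treatment of this question.

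We answer it for all connected Lie groups. The group must be a closed matrix group, and its adjoint Lie algebra $\ad\g$ must be the Lie algebra of an algebraic group. These two conditions are also sufficient. Thus the extrinsic approach reaches far beyond the groups with invariant metrics, but, unlike the intrinsic approach, it already fails for some three-dimensional matrix groups. The main step is the construction of a polynomial, conjugation-equivariant substitute for the logarithm on every linear algebraic group.

Section \ref{sec-model} defines the estimators and explains why the nearest-point projection has to be given up. Section \ref{sec-ex} works out three families of examples in closed form. Section \ref{sec-th} states the classification, the statistical properties of the estimators, and an exact result on the embedding dimension. Proofs of these results are in the Appendix.

\section{Extrinsic local regression on Lie groups}
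\label{sec-model}

Let $G$ be a Lie group with identity $e$ and Lie algebra $\g$. We observe $(x_i,y_i)\in\R^m\times G$ for $i=1,\ldots,n$. A linear smoother supplies weights $w_i=w_i(x)$ with $\sum_iw_i=1$. They may be negative, as they can be for local polynomials.

An \emph{extrinsic scheme} of dimension $D$ on $G$ consists of the following.
\begin{enumerate}
\item A real vector space $V$ of dimension $D$, with commuting continuous linear left and right actions of $G$, written $z\mapsto a\cdot z\cdot b$.
\item A smooth map $J:G\to V$ with $J(ayb)=a\cdot J(y)\cdot b$.
\item An open set $U\supset J(G)$, invariant under both actions, and a smooth map $\cP:U\to G$ with
\[
\cP(J(y))=y,\qquad \cP(a\cdot z\cdot b)=a\,\cP(z)\,b.
\]
\end{enumerate}
Then $J$ is an equivariant embedding for the group $G\times G$, and the estimate
\begin{equation}\label{eq-est}
\widehat F_E(x)=\cP(\widehat\mu(x)),\qquad \widehat\mu(x)=\sum_{i=1}^nw_i(x)J(y_i),
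\end{equation}
is bi-equivariant. It is defined when $\widehat\mu(x)\in U$, a condition that does not depend on the frames. Some such condition is needed even on the circle, where the average must be nonzero.

We call the scheme \emph{symmetric} if there is a linear involution $\iota$ of $V$, preserving $U$, such that
\[
\iota J(y)=J(y^{-1}),\qquad \iota(a\cdot z\cdot b)=b^{-1}\cdot\iota z\cdot a^{-1},\qquad \cP(\iota z)=\cP(z)^{-1}.
\]
The estimate then also respects an exchange of source and target.

Our negative result concerns a wider class. An \emph{averaging estimator} has the form $T(\sum_iw_i\Psi(y_i))$, where $\Psi:G\to\R^D$ is any smooth map, $T$ is a differentiable $G$-valued map on an open set containing $\Psi(G)$, and $T\circ\Psi$ is the identity. No group action on $\R^D$ is assumed. We call it bi-equivariant if, for two-point samples with positive weights, it commutes with $y\mapsto ayb$ whenever both estimates are defined. Its influence function at the point mass at $g$ is
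\begin{equation}\label{eq-infl}
\lambda_g(y)=\frac{d}{dw}\Big|_{w=0}T\big((1-w)\Psi(g)+w\Psi(y)\big)
=d_{\Psi(g)}T\,\big(\Psi(y)-\Psi(g)\big)\in T_gG.
\end{equation}
Bi-equivariance gives $\lambda_{agb}(ayb)=a\lambda_g(y)b$, where translations act on tangent vectors by their differentials. In particular $\lambda=\lambda_e:G\to\g$ satisfies
\begin{equation}\label{eq-log}
\lambda(e)=0,\qquad d_e\lambda=\mathrm{id},\qquad \lambda(aya^{-1})=\Ad(a)\lambda(y).
\end{equation}

\begin{remark}
One cannot insist on the nearest-point projection. Suppose that, for some embedding, it gives an estimator commuting with translations and inversion. Then $\lambda_g(y)$ is the tangential part of $\Psi(y)-\Psi(g)$. A geodesic $c$ of the induced metric has normal acceleration, so $\lambda_{c(0)}(c(t))=tc'(0)+O(t^3)$. Equivariance under inversion makes $\lambda(\exp tA)$ odd in $t$, so the curve $g\exp tA$ satisfies the same relation. Since $\lambda_g$ is a chart near $g$, this curve has zero covariant acceleration. Hence $\nabla_AB=\frac12[A,B]$ for left-invariant fields, and the curvature operators are $-\frac14\ad[A,B]$. Riemannian curvature operators are skew-symmetric, so none of these can be nilpotent and nonzero. This excludes $SE(k)$, $SL_k(\R)$ and $GL_k(\R)$ for every $k\ge2$.
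\end{remark}

\begin{remark}
\label{re-left}
One-sided equivariance is easy. Let $G$ be closed in a Lie group $\widehat G$, and let $\mathcal B$ be a small ball about $0$ in a complement of $\g$. It is standard that $(g,c)\mapsto g\exp c$ is a diffeomorphism from $G\times\mathcal B$ onto an open subset of $\widehat G$. With $\widehat G=GL_k(\R)$, the map $g\exp c\mapsto g$ is a left-equivariant projection. For the two-sided action the stabilizer of a point is a copy of $G$. It need be neither compact nor reductive, so invariant complements and invariant tubular neighborhoods need not exist.
\end{remark}

Polynomial maps satisfying \eqref{eq-log} are known in the theory of algebraic groups. On a unipotent group the logarithm is one. On a reductive group they are obtained by projecting with a trace form \citep{bardsley,kostant}, and the slice theory of \cite{luna} provides invariant neighborhoods. For an arbitrary connected linear algebraic group, \citet[Theorem 10.2]{lpr} obtain an equivariant morphism $G\to\g$ that is dominant. We need one whose differential at $e$ is the identity, and we obtain it by a different argument.

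\section{Examples and applications}
\label{sec-ex}

The first two examples show that a classical matrix formula already gives a scheme for several familiar groups. The third shows that in general the embedding must depend on arithmetic features of the group.

\begin{example}
\label{ex-gl}
On $GL_k(\R)$ take $J(y)=(y,y^{-1})$ and $a\cdot(A,B)\cdot b=(aAb,b^{-1}Ba^{-1})$. Let $U$ be the set of pairs for which $BA$ has no eigenvalue in $(-\infty,0]$, and put
\begin{equation}\label{eq-gl}
\cP(A,B)=A(BA)^{-1/2},
\end{equation}
using the principal root. The action replaces $BA$ by $b^{-1}BAb$, so $\cP$ is equivariant. Exchanging $A$ and $B$ inverts the result, so the scheme is symmetric. The estimate $g$ satisfies $g^{-1}A=Bg$, which is the barycenter equation with $\log y$ replaced by $(y-y^{-1})/2$.

Suppose the data preserve a nondegenerate symmetric or skew form with adjoint $*$. Then $B=A^*$, and \eqref{eq-gl} is the generalized polar factor of $A$ \citep{higham}. It preserves the form because $(A^*A)^{-1/2}$ is a real polynomial in $A^*A$. For orthogonal data this is the estimator of \cite{lin}. For positive definite data and positive weights, \eqref{eq-gl} is the geometric mean of the arithmetic and harmonic means \citep{kim}.
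\end{example}

\begin{example}
\label{ex-se}
Let $y_i=(R_i,t_i)\in SE(k)$. Put $\bar R=\sum_iw_iR_i$, assume $\det\bar R>0$, and let $Q$ be the orthogonal polar factor of $\bar R$. The nearest-point estimate for the obvious embedding is $(Q,\sum_iw_it_i)$. Moving the origin of the body by $v$ replaces $t_i$ by $t_i+R_iv$. The fitted translation then moves by $\bar Rv$, whereas it should move by $Qv$. If the rotations are noisy, the discrepancy persists as $n\to\infty$ and grows linearly in $v$.

Now apply Example \ref{ex-gl} to the homogeneous $(k+1)\times(k+1)$ matrices. The result is
\[
\widehat F_E=(Q,t),\qquad t=\big((Q+\bar R)^T\big)^{-1}\sum_iw_i(Q+R_i)^Tt_i.
\]
Indeed, for $g=(Q,t)$ the equation $g^{-1}A=Bg$ says that $Q^T\bar R$ is symmetric and that $\sum_iw_i(Q+R_i)^T(t_i-t)=0$. Both hold, so $g^{-1}A$ is a square root of $BA$. It is the principal root, since it is block triangular with diagonal blocks $Q^T\bar R>0$ and $1$. Thus one additional linear solve removes the dependence on both frames.
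\end{example}

\begin{example}
\label{ex-dil}
For $0<\gamma<1$, let $G_\gamma$ be the group of maps $(\xi,\eta)\mapsto(e^s\xi+u,\,e^{\gamma s}\eta+v)$ of the plane. It is a closed matrix group with product
\[
(s,u,v)(s',u',v')=(s+s',\;u+e^su',\;v+e^{\gamma s}v').
\]
The case $\gamma=1/2$ is parabolic scaling. For $\gamma=p/q$ in lowest terms, put
\begin{equation}\label{eq-phi}
\psi(s)=\frac{e^{ps}-1}{p},\qquad
\varphi_1(s)=\frac1p\sum_{j=0}^{p-1}e^{js},\qquad
\varphi_2(s)=\frac1q\sum_{j=0}^{q-1}e^{j\gamma s}.
\end{equation}
The proof of Theorem \ref{th-dim} shows that
\begin{equation}\label{eq-dil}
\hat s=\frac1p\log\sum_iw_ie^{ps_i},\qquad
\hat u=\frac{\sum_iw_i\varphi_1(s_i-\hat s)u_i}{\sum_iw_i\varphi_1(s_i-\hat s)},\qquad
\hat v=\frac{\sum_iw_i\varphi_2(s_i-\hat s)v_i}{\sum_iw_i\varphi_2(s_i-\hat s)}
\end{equation}
is the estimate of a scheme of dimension $2(p+q)$. It is defined for all data when the weights are nonnegative. The dimension is $6$ for $\gamma=0.5$ and $302$ for $\gamma=0.51$, and we shall see that neither number can be reduced.
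\end{example}

\section{Existence and properties of the bi-equivariant estimators}
\label{sec-th}

A \emph{real algebraic group} is a subgroup of some $GL_k(\R)$ defined by polynomial equations; it need not be connected. A function on it is \emph{regular} if it is a polynomial in the entries of $y$ and $y^{-1}$. We say that $\ad\g$ is \emph{algebraic} if it is the Lie algebra of a real algebraic subgroup of $GL(\g)$. Theorem \ref{th-main} gives the classification.

\begin{theorem}
\label{th-main}
For a connected Lie group $G$ the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ has an extrinsic scheme.
\item[(ii)] $G$ has a symmetric extrinsic scheme.
\item[(iii)] $G$ is isomorphic to a closed subgroup of some $GL_k(\R)$, and $\ad\g$ is algebraic.
\end{enumerate}
Moreover, if $\ad\g$ is not algebraic, then no averaging estimator on $G$ is bi-equivariant.
\end{theorem}

\begin{remark}
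Condition (iii) holds for the identity component of every real algebraic group. This covers similarities, affine maps, homographies, Galilei and Poincar\'e transformations, and jets of diffeomorphisms at a fixed point, of any order. It fails for the spiral group $z\mapsto e^{(1+i\omega)s}z+c$ of the complex plane, with $\omega\ne0$ fixed. Indeed, the adjoint group acts on the translations through a logarithmic spiral, whose Zariski closure has dimension two. So the property does not pass to closed subgroups.
\end{remark}

Sufficiency rests on Theorem \ref{th-alg}, which also describes where the estimator is defined and what it estimates.

\begin{theorem}
\label{th-alg}
Let $G$ be a real algebraic group with unipotent radical $N$, and let $r\ge1$ be an integer. There are a symmetric scheme on $G$ with $J$ regular, and a linear map $\ell:V\to\g$, with the following properties.
\begin{enumerate}
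\item[(a)] The map $\lambda=\ell\circ J$ satisfies \eqref{eq-log}, $\lambda(y^{-1})=-\lambda(y)$ and $\lambda(\exp A)=A+O(\|A\|^{r+1})$. For $z\in U$ one has $\ell(\cP(z)^{-1}\cdot z)=0$. In particular,
\[
\sum_iw_i\,\lambda\big(\widehat F_E(x)^{-1}y_i\big)=0.
\]
\item[(b)] For each $C\ge1$ there is an open neighborhood $O_C$ of $e$, with $O_CN=O_C$, such that $\widehat F_E(x)$ is defined whenever $\sum_i|w_i|\le C$ and the observations with $w_i\ne0$ lie in a common translate $aO_Cb$.
\item[(c)] If a random element $\varepsilon$ of $O_1$ has the same law as $\varepsilon^{-1}$ and $E\|J(\varepsilon)\|<\infty$, then $EJ(\varepsilon)\in U$ and $\cP(EJ(\varepsilon))=e$.
\item[(d)] Suppose $y_i=g\exp A_i$ with $\sum_iw_iA_i=0$, so that $g$ is an exponential barycenter. If $\sum_i|w_i|\le C$ and $\max_i\|A_i\|\le\delta$, then $\log(g^{-1}\widehat F_E(x))=O(\delta^{r+1})$ as $\delta\to0$, uniformly in $n$, $g$ and the weights.
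\end{enumerate}
\end{theorem}

By (b), only the images of the data in the reductive quotient $G/N$ need to be close together. On a unipotent group there is no restriction at all. In general $\cP$ is a branch of the solution of a polynomial system whose size does not depend on $n$; we do not claim a closed form.

Corollary \ref{coro-clt} shows that equivariance costs nothing in the rate. Let the data be i.i.d.\ from the model $Y=F(X)\varepsilon$, where the conditional laws of $\varepsilon$ are as in (c), and put $\mu(x)=E(J(Y)\mid X=x)$. Assume that near $x$ the design density $f_X$ is positive, $f_X$ and $\mu$ are $C^2$, the conditional covariance of $J(Y)$ is continuous, and $E(\|J(Y)\|^3\mid X)$ is bounded. Take $w_i\propto K((x_i-x)/h)$, where $K$ is a bounded symmetric probability density with compact support.

\begin{corollary}
\label{coro-clt}
For the scheme of Theorem \ref{th-alg}, $\cP(\mu(x))=F(x)$, and the linear map
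\[
\Lambda:\g\to\g,\qquad \Lambda A=\frac{d}{dt}\Big|_{t=0}E\big(\lambda(\exp(tA)\varepsilon)\mid X=x\big),
\]
is invertible. If $nh^m\to\infty$ and $nh^{m+4}\to0$, then
\[
\sqrt{nh^m}\,\log\big(F(x)^{-1}\widehat F_E(x)\big)\xrightarrow{L}
\mathcal N\Big(0,\ \frac{\int K^2}{f_X(x)}\,\Lambda^{-1}\Cov(\lambda(\varepsilon)\mid X=x)\,(\Lambda^{-1})^T\Big).
\]
If instead $h\asymp n^{-1/(m+4)}$, then $\log(F(x)^{-1}\widehat F_E(x))=O_p(n^{-2/(m+4)})$.
\end{corollary}

Symmetry of the scheme extends the existence result from groups to symmetric spaces.

\begin{corollary}
\label{coro-sym}
Let $\theta$ be a regular involutive automorphism of a real algebraic group $G$, with fixed subgroup $G^\theta$. Then $M=G/G^\theta$ has a $G$-equivariant embedding in a finite-dimensional representation, together with a smooth $G$-equivariant retraction from an invariant open neighborhood of its image.
\end{corollary}

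An example is the space of affine $j$-planes in $\R^k$, $0<j<k$, under Euclidean motions. Unlike the Grassmannian of linear subspaces, it has no invariant Riemannian metric.

Theorem \ref{th-dim} shows that the number of averages needed cannot be bounded in terms of the dimension of the group.

\begin{theorem}
\label{th-dim}
If $\gamma=p/q\in(0,1)$ in lowest terms, the least dimension of an extrinsic scheme on $G_\gamma$ is $2(p+q)$. If $\gamma$ is irrational, $G_\gamma$ has no extrinsic scheme.
\end{theorem}

\section{Conclusion}

Whether extrinsic regression on a connected matrix group can be made independent of the coordinate frames is decided by the algebraicity of the adjoint Lie algebra. When the condition holds, finitely many local averages suffice. When it fails, the exponential barycenter is still available, but no bi-equivariant differentiable function of finitely many averages can replace it.

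Three questions remain open here. Our general construction gives no useful bound on the dimension, which we have determined only for the groups $G_\gamma$. We do not know for which groups the domain can contain the whole convex hull of $J(G)$, as it does for $G_{p/q}$ and for unipotent groups. Finally, we have no classification for general homogeneous spaces.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{th-main}]
We begin with the last assertion. Suppose that a bi-equivariant averaging estimator exists, and let $\lambda$ be as in \eqref{eq-log}. Since $\lambda(g^{-1}y)=g^{-1}\lambda_g(y)$, formula \eqref{eq-infl} shows that all left translates of the components of $\lambda$ lie in the span of $1,\Psi_1,\ldots,\Psi_D$. The components are therefore matrix coefficients of a smooth finite-dimensional representation $\pi_0$. Put $\pi=\pi_0\oplus\Ad$. Then $\lambda=\ell\circ\pi$ for a $\g$-valued linear map $\ell$ on matrices, and $\ell\circ d\pi=d_e\lambda=\mathrm{id}$.

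Let $\widehat G$ be the real Zariski closure of $\pi(G)$, let $\widehat\g$ be its Lie algebra, and let $\alpha:\widehat G\to GL(\g)$ pick out the second diagonal block. For fixed $a\in G$ and $A\in\g$, the identities
\[
\ell\big(\pi(a)z\pi(a)^{-1}\big)=\Ad(a)\ell(z),\qquad z\,d\pi(A)\,z^{-1}=d\pi(\alpha(z)A)
\]
hold for $z\in\pi(G)$, and hence for $z\in\widehat G$. Differentiating gives, for $Z\in\widehat\g$,
\[
\ell([Z,d\pi(A)])=[\ell(Z),A],\qquad [Z,d\pi(A)]=d\pi(d\alpha(Z)A).
\]
Applying $\ell$ to the second identity yields $d\alpha(Z)=\ad\ell(Z)$. Since $\ell(\widehat\g)=\g$, we obtain $\ad\g=d\alpha(\widehat\g)$. In characteristic zero this is the Lie algebra of the Zariski closure of $\alpha(\widehat G)$. So $\ad\g$ is algebraic.

(i)$\Rightarrow$(iii). A scheme gives a bi-equivariant averaging estimator, so $\ad\g$ is algebraic. The left action $\phi:G\to GL(V)$ satisfies $\cP(\phi(g)J(e))=g$, so it is a homeomorphism onto its image. That image is a locally compact subgroup of $GL(V)$, and is therefore closed.

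(iii)$\Rightarrow$(ii). We use Theorem \ref{th-alg}, whose proof is independent of this one. Let $G\subset GL_k(\R)$ be closed, and let $\widehat G$ now be its real Zariski closure. Conjugation by $\widehat G$ preserves $\g$ and defines a regular homomorphism $\alpha:\widehat G\to GL(\g)$. Let $G_1$ be a real algebraic group with Lie algebra $\ad\g$. As $G$ is connected, the algebraic group $\alpha^{-1}(G_1)$ contains $G$, so it equals $\widehat G$. Thus $d\alpha(\widehat\g)=\ad\g$, and we can write $\widehat\g=\g\oplus\mathfrak c$ with $\mathfrak c\subset\ker d\alpha$. The elements of $\exp\mathfrak c$ commute with $G$.

Take a small ball $\mathcal B\subset\mathfrak c$ about $0$ as in Remark \ref{re-left}. The open set $G\exp\mathcal B\subset\widehat G$ is invariant under inversion and under left and right translation by $G$, and the map $g\exp c\mapsto g$ commutes with these operations. Take a symmetric scheme on $\widehat G$, shrink its domain to $\cP^{-1}(G\exp\mathcal B)$, and compose $\cP$ with this map. The result is a symmetric scheme on $G$.

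The implication (ii)$\Rightarrow$(i) is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-alg}]
Let $G\subset GL_k(\R)$ and put $\Gamma=GL_k(\CC)$. We cannot average over $G$, which need not be reductive. Instead we build a scheme that is equivariant under the whole general linear group and that maps averages of points of $G$ back into $G$.

\emph{Step 1: a regular logarithm.} By Chevalley's theorem \citep[Theorem 5.1]{borel}, there are a rational representation $\rho$ of $GL_k$ and a line in its space, both defined over $\R$, such that $G$ is the stabilizer of the line in $GL_k(\R)$ and $\g$ is its stabilizer in $\mathfrak{gl}_k(\R)$. Let $\nu$ be the dimension of $\rho$. Let $\mathcal L$ be the set of regular maps $\lambda:\Gamma\to\mathfrak{gl}_k(\CC)$ such that
\begin{equation}\label{eq-L}\tag{A.1}
\lambda(y)=\log y+O(\|y-I\|^{r+1})\ \text{ near }I,\qquad
d\rho(\lambda(y))\in\CC[\rho(y)]\ \text{ for every }y\in\Gamma.
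\end{equation}
Here $\CC[\rho(y)]$ is the algebra generated by the matrix $\rho(y)$. The set $\mathcal L$ is closed under affine combinations. We claim that it is not empty.

Let $R$ be the ring of real regular functions on $GL_k$, let $\mathfrak m$ be the ideal of those vanishing at $I$, and let $\widehat R$ be the $\mathfrak m$-adic completion, the ring of formal power series in the entries of $y-I$. Put $B=\rho(y)-I$, a matrix with entries in $\mathfrak m$. Consider
\begin{equation}\label{eq-syz}\tag{A.2}
d\rho(\lambda)=\sum_{j=0}^{\nu-1}c_jB^j
\end{equation}
as a homogeneous linear system with coefficients in $R$, whose unknowns are the $c_j$ and the $k^2$ entries of $\lambda$. Over $\widehat R$ we have
\[
d\rho(\log y)=\log\rho(y)=\sum_{i\ge1}(-1)^{i-1}B^i/i.
\]
By the Cayley--Hamilton theorem, for $i\ge\nu$ one has $B^i=\sum_{j<\nu}b_{ij}B^j$, where $b_{ij}$ is homogeneous of degree $i-j$ in the entries of $B$. Thus $b_{ij}\in\mathfrak m^{i-j}$, and the resulting coefficient of each $B^j$ converges in $\widehat R$. So \eqref{eq-syz} has a solution over $\widehat R$ with $\lambda=\log y$.

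The completion of a Noetherian ring is flat \citep[Proposition 10.14]{am}. Hence this solution is a finite $\widehat R$-linear combination of solutions over $R$. Replace each coefficient of the combination by its Taylor polynomial of degree $r$. We get a solution over $R$ in which $\lambda$ agrees with $\log y$ to order $r$. This proves the claim.

The following three operations fix the germ of $\log$ and preserve the second condition in \eqref{eq-L}:
\[
\lambda(y)\mapsto a\lambda(a^{-1}ya)a^{-1}\quad(a\in\Gamma),\qquad
\lambda(y)\mapsto-\lambda(y^{-1}),\qquad
\lambda(y)\mapsto\overline{\lambda(\bar y)}.
\]
For the second operation we use $\CC[\rho(y)^{-1}]=\CC[\rho(y)]$. All three therefore preserve $\mathcal L$. Take an element of $\mathcal L$ and average the first operation over the unitary group. The orbit spans a finite-dimensional space, so the average lies in $\mathcal L$. It is equivariant under all of $\Gamma$, since the unitary group is Zariski dense. Then average over the other two operations, which commute and preserve equivariance. We obtain a real $\lambda\in\mathcal L$ with
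\[
\lambda(aya^{-1})=a\lambda(y)a^{-1},\qquad \lambda(y^{-1})=-\lambda(y)\qquad(a,y\in\Gamma).
\]
If $y\in G$, every polynomial in $\rho(y)$ preserves Chevalley's line. By \eqref{eq-L}, it follows that $\lambda(G)\subset\g$.

\emph{Step 2: the embedding.} Let $\cF\subset R$ be the space of polynomials of degree at most $d$ in the entries of $y$ and $y^{-1}$, with $d\ge1$ large enough that $\cF$ contains the entries of $\lambda$. It is stable under translations and inversion. Let $\widetilde V=\cF^*$, and let $J(y)$ be evaluation at $y$. Duality gives left and right actions and an involution $\iota$ on $\widetilde V$. They extend to $\Gamma$ and to the complexification $\widetilde V_\CC$. The set $J(\Gamma)$ is closed, being the graph of a polynomial map over the closed set $\{(y,y^{-1})\}$.

The entries of $\lambda$ define a real linear map $\ell:\widetilde V_\CC\to\mathfrak{gl}_k(\CC)$ with $\ell\circ J=\lambda$. Since $J(\Gamma)$ spans $\widetilde V_\CC$,
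\[
\ell(a\cdot z\cdot a^{-1})=a\ell(z)a^{-1},\qquad \ell\circ\iota=-\ell,\qquad \ell\circ d_IJ=\mathrm{id}.
\]
So $S=\ker\ell$ is a complement to the image of $d_IJ$. It contains $J(I)$ and is stable under conjugation and under $\iota$.

\emph{Step 3: an invariant tubular neighborhood.} We use the fundamental lemma of \cite{luna}, in the following form. Let a complex reductive group $\mathcal G$ act on smooth affine varieties $\mathcal X$ and $\mathcal Y$, and let $\Phi:\mathcal X\to\mathcal Y$ be an equivariant morphism that is \'etale at $x_0$. Suppose that the orbits of $x_0$ and $\Phi(x_0)$ are closed and that $\Phi$ is injective on the former. Then $x_0$ has an invariant affine open neighborhood $\mathcal X'$ on which $\Phi$ is \'etale, such that the map of categorical quotients $\mathcal X'/\!\!/\mathcal G\to\mathcal Y/\!\!/\mathcal G$ is \'etale and
\begin{equation}\label{eq-luna}\tag{A.3}
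\mathcal X'\longrightarrow\mathcal Y\times_{\mathcal Y/\!\!/\mathcal G}\mathcal X'/\!\!/\mathcal G
\quad\text{is an isomorphism.}
\end{equation}

Take $\mathcal G=\Gamma\times\Gamma$, acting on $\mathcal Y=\widetilde V_\CC$ by $z\mapsto a\cdot z\cdot b^{-1}$, and put
\[
\mathcal X=\Gamma\times S,\qquad (a,b)(g,\zeta)=(agb^{-1},\,b\cdot\zeta\cdot b^{-1}),\qquad
\Phi(g,\zeta)=g\cdot\zeta,\qquad x_0=(I,J(I)).
\]
The differential of $\Phi$ at $x_0$ is $(A,\zeta)\mapsto d_IJ(A)+\zeta$, which is invertible. The orbit of $x_0$ is the closed set $\Gamma\times\{J(I)\}$, and it maps bijectively onto the closed orbit $J(\Gamma)$. So the lemma applies.

An \'etale map is locally injective in the Euclidean topology. Choose a Euclidean open neighborhood of the image of $x_0$ in $\mathcal X'/\!\!/\mathcal G$ on which the map of quotients is injective, and let $\Omega\subset\mathcal X'$ be its preimage. Then $\Omega$ is open and invariant, and by \eqref{eq-luna} the map $\Phi$ is injective on $\Omega$.

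The involution $\iota(g,\zeta)=(g^{-1},g\cdot\iota\zeta\cdot g^{-1})$ of $\mathcal X$ fixes $x_0$, satisfies $\Phi\circ\iota=\iota\circ\Phi$, and exchanges the actions of the two factors of $\mathcal G$. Replacing $\Omega$ by $\Omega\cap\iota\Omega$, we may assume that $\iota\Omega=\Omega$.

\emph{Step 4: restriction to $G$.} Let $V$ be the real span of $J(G)$. It is stable under $\iota$ and under translations by $G$. Step 1 gives $\ell(V)\subset\g$, and $V$ contains $d_IJ(\g)$. Hence $\ell(V)=\g$ and
\[
\dim V=\dim G+\dim(S\cap V).
\]
The restriction of $\Phi$ to $\Omega\cap(G\times(S\cap V))$ is thus an injective immersion into $V$ between manifolds of equal dimension. It is a diffeomorphism onto an open set $U\subset V$, which contains $J(G)$. Define $\cP(g\cdot\zeta)=g$ for $(g,\zeta)$ in this domain. The invariance of $\Omega$ makes this a symmetric scheme, and (a) follows from Step 1 and $\ell(\zeta)=0$.

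The same construction with $GL_k(\R)$ in place of $G$, and the same $\lambda$ and $\Omega$, gives an open set $\widetilde U\subset\widetilde V$ and a map $\widetilde\cP$ extending $\cP$. If $z\in\widetilde U\cap V$ and $g=\widetilde\cP(z)\in G$, then $g^{-1}\cdot z\in S\cap V$. Therefore
\[
U=\{z\in\widetilde U\cap V:\widetilde\cP(z)\in G\}.
\]
So $U$ is closed as well as open in $\widetilde U\cap V$. In particular it contains the path component of $J(I)$ in that set.

\emph{Step 5: proof of} (b). By \cite{mostow}, $G=L\ltimes N$ for an algebraic subgroup $L$ that acts completely reducibly on $\R^k$. Put $E_0=0$ and
\[
E_j=\{v\in\R^k:(u-I)v\in E_{j-1}\text{ for all }u\in N\}.
\]
These subspaces are $G$-stable because $N$ is normal, and they exhaust $\R^k$ because $N$ is unipotent. Choose an $L$-stable complement of $E_{j-1}$ in $E_j$, and let $\tau(t)\in GL_k(\R)$ act on it by $t^{-j}$. Then $\tau(t)\,lu\,\tau(t)^{-1}\to l$ as $t\to0$, for all $l\in L$ and $u\in N$.

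Choose $\eta>0$ so that $\widetilde U$ contains the ball of radius $\eta$ about $J(I)$, and put
\[
O_C=\{lu:\ l\in L,\ u\in N,\ \|J(l)-J(I)\|<\eta/C\}.
\]
By invariance of $U$ we may assume $y_i=l_iu_i\in O_C$. For $0\le\beta\le1$ let
\[
z_\beta=\sum_iw_iJ\big(l_i\exp(\beta\log u_i)\big)\in V.
\]
Then $\|z_0-J(I)\|<\eta$, and $\tau(t)\cdot z_\beta\cdot\tau(t)^{-1}\to z_0$ as $t\to0$. Since $\widetilde U$ is open and invariant under $GL_k(\R)$, every $z_\beta$ lies in $\widetilde U$. This path, followed by the segment from $z_0$ to $J(I)$, joins $z_1=\widehat\mu(x)$ to $J(I)$ within $\widetilde U\cap V$. By Step 4, $\widehat\mu(x)\in U$.

\emph{Step 6: proofs of} (c) \emph{and} (d). By (b), $U$ contains the convex hull of $J(O_1)$. In finite dimensions, the mean of an integrable random vector with values in a convex set belongs to that set. So $U$ contains the segment from $J(I)$ to $EJ(\varepsilon)$. This segment is fixed pointwise by $\iota$. Its image under $\cP$ is therefore a path, starting at $I$, of matrices whose square is $I$. Their traces are integers, hence all equal to $k$, so the path is constant. This proves (c).

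For (d) we may take $g=I$. Then $z=\widehat\mu(x)$ satisfies $z=J(I)+O(\delta)$ and
\[
\ell(z)=\sum_iw_i\big(\lambda(\exp A_i)-A_i\big)=O(\delta^{r+1}).
\]
The vector $\zeta=z-d_IJ(\ell(z))$ lies in $S\cap V$. For small $\delta$ we have $(I,\zeta)\in\Omega$, so $\cP(\zeta)=I$. Since $\cP$ is Lipschitz near $J(I)$, it follows that $\cP(z)=I+O(\delta^{r+1})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro-clt}]
Put $\zeta=E(J(\varepsilon)\mid X=x)$, so that $\mu(x)=F(x)\cdot\zeta$. By Theorem \ref{th-alg}(c), $\cP(\mu(x))=F(x)$. For small $z\in V$ let $A(z)=\log(F(x)^{-1}\cP(\mu(x)+z))$. This map is smooth, $A(0)=0$, and by (a)
\[
\ell\big(\exp(-A(z))\cdot(\zeta+F(x)^{-1}\cdot z)\big)=0.
\]
Differentiating at $0$ gives $\Lambda\,d_0A(z)=\ell(F(x)^{-1}\cdot z)$. The right side ranges over all of $\g$, so $\Lambda$ is invertible.

Under the stated assumptions the usual central limit theorem for the Nadaraya--Watson estimator applies: $\sqrt{nh^m}(\widehat\mu(x)-\mu(x))$ is asymptotically centered normal, with covariance $\Cov(J(Y)\mid X=x)\int K^2/f_X(x)$. For $h\asymp n^{-1/(m+4)}$ one has $\widehat\mu(x)-\mu(x)=O_p(n^{-2/(m+4)})$. As in \cite{lin}, the delta method now gives both conclusions, because $\ell(F(x)^{-1}\cdot J(Y))=\lambda(\varepsilon)$ given $X=x$.
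\end{proof}

\begin{proof}[Proof of Corollary \ref{coro-sym}]
Apply Theorem \ref{th-alg} to the real algebraic group $G\rtimes\{1,\theta\}$, and identify $M$ with the $G$-conjugacy class of $\theta$ in it. This class is open in the set of involutions. Indeed, let $\sigma'$ be an involution near $\sigma\in M$. Then $g=\exp(\frac12\log(\sigma'\sigma))\in G$ satisfies $\sigma g\sigma=g^{-1}$, so $g\sigma g^{-1}=g^2\sigma=\sigma'$. In particular the orbit $M$ is locally closed, and hence is an embedded submanifold.

The fixed space $V^\iota$ is stable under conjugation and contains $J(M)$. For $z\in U\cap V^\iota$ we have $\cP(z)^2=e$. Hence $\{z\in U\cap V^\iota:\cP(z)\in M\}$ is an invariant open neighborhood of $J(M)$ in $V^\iota$, and $J\circ\cP$ is the required retraction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-dim}]
We first find all smooth solutions of \eqref{eq-log}. Use $(s,u,v)$ as coordinates on $\g$ too. Conjugation by $(t,0,0)$ multiplies $u$ by $e^t$ and $v$ by $e^{\gamma t}$, on both the group and the algebra. Conjugation by $(0,u_0,v_0)$ acts by
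\begin{align*}
(s,u,v)&\mapsto\big(s,\;u+(1-e^s)u_0,\;v+(1-e^{\gamma s})v_0\big)&&\text{on }G_\gamma,\\
(s,u,v)&\mapsto(s,\;u-su_0,\;v-\gamma sv_0)&&\text{on }\g.
\end{align*}
The first conjugation forces $\lambda(s,0,0)=(\psi(s),0,0)$, with $\psi(0)=0$ and $\psi'(0)=1$. Every element with $s\ne0$ is conjugate to $(s,0,0)$ by the second. By continuity, the solutions of \eqref{eq-log} are therefore exactly the maps $\lambda=(\psi(s),\varphi_1(s)u,\varphi_2(s)v)$ with smooth $\psi,\varphi_1,\varphi_2$ satisfying
\begin{equation}\label{eq-div}\tag{A.4}
(e^s-1)\varphi_1(s)=\psi(s)=\gamma^{-1}(e^{\gamma s}-1)\varphi_2(s),\qquad \varphi_1(0)=\varphi_2(0)=1.
\end{equation}

\emph{Upper bound.} For $\gamma=p/q$ the functions \eqref{eq-phi} satisfy \eqref{eq-div}. Let $\cF$ be the span of
\[
e^{js}u\ \ (0\le j<p),\qquad e^{j\gamma s}v\ \ (0\le j<q),\qquad
e^{js}\ \ (0\le j\le p),\qquad e^{j\gamma s}\ \ (0<j<q).
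\]
It has dimension $2(p+q)$ and contains the components of $\lambda$. Since $q\gamma=p$, it is stable under left and right translations. Let $V=\cF^*$, let $J$ be evaluation, and define $\ell$ by $\ell\circ J=\lambda$. Let $U$ be the set of functionals that are positive on each of the $p+q$ pure exponentials in the list. It is open, convex and invariant, and it contains $J(G_\gamma)$.

For $g=(\hat s,\hat u,\hat v)$, the equation $\ell(g^{-1}\cdot z)=0$ says that $z$ annihilates the three functions
\[
\psi(s-\hat s),\qquad \varphi_1(s-\hat s)(u-\hat u),\qquad \varphi_2(s-\hat s)(v-\hat v).
\]
For $z\in U$ these conditions determine $\hat s$, and then $\hat u$ and $\hat v$, uniquely and smoothly. Call the solution $\cP(z)$; on a weighted average it is \eqref{eq-dil}. Uniqueness and the identity
\[
\ell\big((agb)^{-1}\cdot a\cdot z\cdot b\big)=\Ad(b^{-1})\,\ell(g^{-1}\cdot z)
\]
show that $\cP$ is equivariant, and $\lambda(e)=0$ gives $\cP\circ J=\mathrm{id}$.

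\emph{Lower bound.} Take any scheme of dimension $D$ on $G_\gamma$, and let $\cF$ be the complex span of the coordinate functions of $J$. It is stable under left and right translations, and $\dim\cF\le D$. The vector $d_{J(e)}\cP(J(e))\in\g$ is fixed by the adjoint action, so it is zero by the formulas above. By \eqref{eq-infl}, the components of the influence function $\lambda$ then lie in $\cF$. So $\cF$ contains $\varphi_1(s)u$ and $\varphi_2(s)v$ for some solution of \eqref{eq-div}.

Right translation by $(t,0,0)$ only shifts $s$. Thus $\{\varphi:\varphi(s)u\in\cF\}$ is a finite-dimensional translation-invariant space of smooth functions. Such a space is spanned by functions $s^je^{\kappa s}$, with $\kappa$ in a finite set $K_1\subset\CC$, and it contains $e^{\kappa s}$ for each $\kappa\in K_1$. Translating $e^{\kappa s}u$ by $(0,1,0)$ on the left and on the right shows that $\cF$ contains
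\[
e^{\kappa s}u,\quad e^{\kappa s},\quad e^{(\kappa+1)s}\qquad(\kappa\in K_1).
\]
In the same way there is a finite set $K_2$, containing the frequencies of $\varphi_2$, such that $\cF$ contains $e^{\kappa s}v$, $e^{\kappa s}$ and $e^{(\kappa+\gamma)s}$ for $\kappa\in K_2$.

Form the directed graph with an edge $\kappa\to\kappa+1$ of the first kind for each $\kappa\in K_1$, and an edge $\kappa\to\kappa+\gamma$ of the second kind for each $\kappa\in K_2$. Its vertices are the endpoints of these edges. We have found one function in $\cF$ for each edge and one for each vertex, and they are linearly independent. Hence
\[
D\ge\#\{\text{edges}\}+\#\{\text{vertices}\}.
\]
Let $c_\kappa$ and $c'_\kappa$ be the coefficients of $s^0e^{\kappa s}$ in $\varphi_1$ and $\varphi_2$. Put the flow $c_\kappa$ on the edge $\kappa\to\kappa+1$ and the flow $-c'_\kappa/\gamma$ on the edge $\kappa\to\kappa+\gamma$. Comparing coefficients in \eqref{eq-div} gives
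\[
c_{\kappa-1}-c'_{\kappa-\gamma}/\gamma=c_\kappa-c'_\kappa/\gamma,
\]
so inflow equals outflow at every vertex. Such a flow is a linear combination of unit flows around simple cycles, in which edges may be traversed in either direction.

The total flow on edges of the first kind is $\sum_\kappa c_\kappa=\varphi_1(0)=1$. So some simple cycle has a nonzero signed number $n_1$ of such edges. If $n_2$ is its signed number of edges of the second kind, then $n_1+\gamma n_2=0$, because the cycle closes. This is impossible for irrational $\gamma$. For $\gamma=p/q$ it forces $|n_1|\ge p$ and $|n_2|\ge q$. The cycle then has at least $p+q$ edges and as many vertices, so $D\ge2(p+q)$.
\end{proof}

\end{document}
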